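# A Short Proof of Consistency for Optimal Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Kallus's consistency theorem for matching estimators that minimize the dual norm of their error. The proof rests on one observation: a finite group that resembles the treated population occurs with positive probability among the controls, so it eventually appears and remains available as a match from then on. No propensity-based weights are constructed, and the only law of large numbers quoted is the one for real random variables. A single argument covers the theorem's Hilbert and $B$-convex cases and needs only a first moment in both. It also covers propensity scores that approach one, which the original statement allows but the original proof does not.

## 1 Introduction

A matching estimator of a causal effect re-weights the control subjects of an observational study so that their covariates resemble those of the treated subjects. Kallus [4] measures the remaining imbalance by the largest error it can cause over the unit ball of a function space. He calls a method *error-dual-norm minimizing* (EDNM) if it makes this quantity as small as possible. His main guarantee [4, Thm. 7] is that the error due to imbalance then vanishes almost surely.

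To prove this, one needs a feasible match with small imbalance. In [4] it comes from rejection sampling. Each control is kept with probability $\alpha p(X_i)/(1-p(X_i))$, where $p$ is the propensity score. The resulting match is analyzed using Beck's strong law for $B$-convex spaces [1], the theorem that $B$-convexity passes to the dual space [2], and a separate strong law for Hilbert spaces.

This construction needs bounded propensity odds, which the theorem does not assume. For example, if $X_i$ is uniform on $(0,1)$ and $p(x)=x$, then no $\alpha>0$ gives valid probabilities. The sequel [5, Thm. 9] assumes bounded odds explicitly and retains $B$-convexity and a second moment. Related analyses of balancing weights [7, 9] compare the optimum with importance weights and likewise bound the density ratio.

In this paper, we compare the optimum with *one block of consecutive subjects*. The block need only occur with positive probability, so the size of the odds is irrelevant. What remains is a law of large numbers for the treated sample. We derive it from the definition of $B$-convexity by a one-line inequality, so none of the three Banach-space theorems above is needed.

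The ingredients have precedents. Hayakawa [3, Thm. 3.2] also waits for a finite configuration of positive probability, in order to build finite-dimensional cubature rules from samples of the target distribution. Our inequality combines the indexing by sign patterns familiar from the duality of $B$-convexity [2] with the contraction across scales used in [1, 11]. The symmetrization is standard [8], and the passage from expectations to almost sure bounds is the easy half of the subadditive ergodic theorem [6]. Proofs are collected in the supplement.

**Set Up.** Subject $i$ has covariates $X_i\in\mathcal X$, a treatment indicator $T_i\in\{0,1\}$, and potential outcomes $Y_i(0),Y_i(1)$, of which we see $Y_i=Y_i(T_i)$. Among the first $n$ subjects, let $\mathcal T_t=\{i:T_i=t\}$ and $n_t=|\mathcal T_t|$. Using only covariates and treatments, a matching method picks control weights $W_i\ge0$ with $\sum_{i\in\mathcal T_0}W_i=1$ from an allowed set $\mathcal W_0$. The estimand and its estimator are

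$$\mathrm{SATT}=\frac1{n_1}\sum_{i\in\mathcal T_1}\big(Y_i(1)-Y_i(0)\big),\qquad \hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i .$$

We keep the ignorability and overlap assumption of [4].

**Assumption 1.** For $t=0,1$ and every $i$, almost surely, $\mathbb E[Y_i(t)\mid T_i,X_i]=\mathbb E[Y_i(t)\mid X_i]$ and $\mathbb P(T_i=t\mid X_i)>0$.

## 2 EDNM

**The Error and Its Dual Norm.** Let $f_0(x)=\mathbb E[Y_i(0)\mid X_i=x]$, and put

$$\mathcal E(W;f)=\frac1{n_1}\sum_{i\in\mathcal T_1}f(X_i)-\sum_{i\in\mathcal T_0}W_if(X_i).$$

The error $\hat\tau_W-\mathrm{SATT}$ is the sum of $F_W=\mathcal E(W;f_0)$ and the same weighted contrast of the residuals $Y_i(0)-f_0(X_i)$. The consistency theorem concerns $F_W$.

Let $\mathcal F$ be a Banach space of measurable functions on $\mathcal X$, taken modulo constants, on which each $\mathcal E(W;\cdot)$ is continuous. For a linear functional $v$ on $\mathcal F$, write $\|v\|_*=\sup_{\|f\|\le1}v(f)$.

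**Definition 1.** A method is *EDNM* with $\mathcal F$ and $\mathcal W_0$ if its weights minimize $\mathfrak E(W;\mathcal F)=\|\mathcal E(W;\cdot)\|_*$ over $\mathcal W_0$.

**Distance to the Treated Population.** Define

$$\phi(x)(f)=f(x)-\mathbb E[f(X_1)\mid T_1=1],\qquad \Delta(x_1,\dots,x_m)=\Big\|\frac1m\sum_{i=1}^m\phi(x_i)\Big\|_* .$$

As in [4], a moment condition on $\Delta$ includes the existence of these conditional means, and suprema over the unit ball are taken to be measurable functions of the covariates. The proof in [4] presupposes more than this, since it takes Bochner integrals of $\phi$. We need no separability.

### 2.1 Consistency

**Definition 2.** The space $\mathcal F$ is *$B$-convex* if, for some $N\in\mathbb N$ and $\eta<N$, any $g_1,\dots,g_N$ in its unit ball admit signs $s\in\{\pm1\}^N$ with $\|\sum_js_jg_j\|\le\eta$.

By the parallelogram law, every Hilbert space is $B$-convex with $N=2$ and $\eta=\sqrt2$.

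We first consider the treated sample alone. Statements of the following kind are classical, and we prove this one directly.

**Theorem 1.** *Let $Z_1,Z_2,\dots$ be iid with the law of $X_1$ given $T_1=1$. If $\mathbb E\,\Delta(Z_1)<\infty$ and $\mathcal F$ is $B$-convex, then $\Delta(Z_1,\dots,Z_k)\to0$ almost surely.*

Waiting for one good block of controls then gives the main result.

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

1. *the subjects are iid;*
2. *for every $n$, the weights $W$ are EDNM with $\mathcal F$ and $\mathcal W_0$;*
3. *for some fixed $\underline n_0'\ge1$, the set $\mathcal W_0$ contains the uniform weights on every subset of $\mathcal T_0$ of size at least $\underline n_0'$;*
4. *$f_0$ is a uniform limit of functions in $\mathcal F$; and*
5. *$\mathbb E[\Delta(X_1)\mid T_1=1]<\infty$ and $\mathcal F$ is $B$-convex.*

*Then $\mathfrak E(W;\mathcal F)\to0$ and $F_W\to0$ almost surely.*

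Conditions (1)–(4) are those of [4, Thm. 7]. The fifth condition there is $\mathbb E[\Delta(X_1)^\nu\mid T_1=1]<\infty$, with either $\nu=2$ and $\mathcal F$ $B$-convex, or $\nu=1$ and $\mathcal F$ Hilbert. Each alternative implies our condition (5), so Theorem 2 contains the original theorem in full.

### 2.2 Extensions

The next two results are not needed for Theorem 2. Each comes from changing one step of its proof.

**Other Function Spaces.** The geometry of $\mathcal F$ enters only through Theorem 1. When $\phi$ is strongly measurable, the usual short proof of Mourier's strong law [10] can take its place.

**Corollary 3.** *In Theorem 2, $B$-convexity may be replaced by the condition that $\phi$ is strongly measurable under the treated law, that is, an almost everywhere limit of simple $\mathcal F^*$-valued functions.*

This matters for nearest-neighbor matching with replacement, which is EDNM with the Lipschitz norm and all probability weights [4, Thm. 2]. Contrary to a remark in [4], the Lipschitz space need not be $B$-convex. On $[0,1]$, every signed sum of the antiderivatives of the first $N$ Rademacher functions has Lipschitz constant $N$. Corollary 3 nevertheless applies on any separable metric space $(\mathcal X,\delta)$ on which the treated law has a first moment, because $\|\phi(x)-\phi(x')\|_*\le\delta(x,x')$.

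**Growing Matched Samples.** We may also use all the good blocks instead of one.

**Corollary 4.** *In Theorem 2 and Corollary 3, $\underline n_0'$ may depend on $n$, provided that $\underline n_0'/n\to0$.*

Suppose that $\mathcal W_0$ consists only of the subset weights in (3), that $\underline n_0'\to\infty$ with $\underline n_0'/n\to0$, and that $\operatorname{Var}(Y_i(0)\mid X_i,T_i)\le\sigma^2$. Given covariates and treatments, the residual contrast has mean zero and variance at most $\sigma^2(1/n_1+1/\underline n_0')$. The whole error $\hat\tau_W-\mathrm{SATT}$ therefore tends to zero in probability.

## 3 Conclusion

The consistency of EDNM methods follows from two facts. The treated sample approaches its population, and overlap ensures that any finite pattern of positive probability among the treated eventually occurs among the controls. Both have short proofs from first principles. Together they give the theorem of [4] with no auxiliary randomization, no division into cases, and no bound on the propensity odds.

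## References

[1] A. Beck. A convexity condition in Banach spaces and the strong law of large numbers. *Proc. Amer. Math. Soc.*, 13:329–334, 1962.

[2] D. P. Giesy. On a convexity condition in normed linear spaces. *Trans. Amer. Math. Soc.*, 125:114–146, 1966.

[3] S. Hayakawa. Monte Carlo cubature construction. arXiv:2001.00843, 2020.

[4] N. Kallus. A framework for optimal matching for causal inference. *AISTATS*, 2017. arXiv:1606.05188.

[5] N. Kallus. Generalized optimal matching methods for causal inference. arXiv:1612.08321, 2016.

[6] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B*, 30:499–510, 1968.

[7] I. Kong, Y. Park, J. Jung, K. Lee, and Y. Kim. Covariate balancing using the integral probability metric for causal inference. arXiv:2305.13715, 2023.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

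[9] G. Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.

[10] E. Mourier. Éléments aléatoires dans un espace de Banach. *Ann. Inst. H. Poincaré*, 13:161–244, 1953.

[11] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 277:991–994, 1973.

# Supplementary Material

**Proofs**

*Proof of Theorem 1.* Take $N,\eta$ from Definition 2 and let $M=2^N$. For any $v_s\in\mathcal F^*$ indexed by $s\in\{\pm1\}^N$,

$$\sum_{j=1}^N\Big\|\sum_ss_jv_s\Big\|_*=\sup_{\|g_1\|,\dots,\|g_N\|\le1}\ \sum_sv_s\Big(\sum_{j=1}^Ns_jg_j\Big)\le N\sum_s\|v_s\|_*-(N-\eta)\min_s\|v_s\|_*, \tag{$*$}$$

because $\|\sum_js_jg_j\|$ is at most $N$ for every $s$ and at most $\eta$ for some $s$.

Let $(Z_i')$ be an independent copy of $(Z_i)$, and set

$$V_m=\frac1m\sum_{i=1}^m\big(\phi(Z_i)-\phi(Z_i')\big),\qquad b_m=\mathbb E\|V_m\|_*<\infty .$$

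Apply $(*)$ to $M$ independent copies $v_s$ of $V_m$. Changing the sign of a copy just swaps its two samples, so each norm on the left has expectation $Mb_{Mm}$. Hence, for every $t>0$,

$$NM(b_m-b_{Mm})\ \ge\ (N-\eta)\,\mathbb E\min_s\|v_s\|_*\ \ge\ (N-\eta)\,t\,\mathbb P(\|V_m\|_*>t)^M .$$

Along $m=1,M,M^2,\dots$ the left sides telescope to a finite sum, so $\|V_m\|_*\to0$ in probability along this sequence. These norms are bounded by averages of iid integrable variables, so they are uniformly integrable, and $b_m\to0$ along the same sequence. Since $\mathbb E[\phi(Z_i')(f)]=0$ for every $f$, Jensen's inequality gives $\mathbb E\,\Delta(Z_1,\dots,Z_m)\le b_m$.

Now fix $m$ and let $q=\lfloor k/m\rfloor$. The triangle inequality gives

$$\Delta(Z_1,\dots,Z_k)\le\frac mk\sum_{l=0}^{q-1}\Delta(Z_{lm+1},\dots,Z_{lm+m})+\frac1k\sum_{i=qm+1}^k\Delta(Z_i).$$

By the scalar strong law, the first term tends almost surely to $\mathbb E\,\Delta(Z_1,\dots,Z_m)\le b_m$. The second tends to zero, being the difference of two normalized partial sums with the same limit. Thus $\limsup_k\Delta(Z_1,\dots,Z_k)\le\inf_mb_m=0$ almost surely. $\square$

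*Proof of Theorem 2.* Since $\mathbb P(T_1=1)>0$, we have $n_1\to\infty$ almost surely, and the covariates $Z_1,Z_2,\dots$ of the successive treated subjects are as in Theorem 1. Fix $\epsilon>0$. By that theorem, there is an $m\ge\underline n_0'$ for which the event

$$A=\{\Delta(X_1,\dots,X_m)<\epsilon\}$$

has positive probability given $T_1=\dots=T_m=1$. In particular, $\mathbb P(A)>0$.

Cut the sequence of all subjects into consecutive blocks of length $m$. Call a block *good* if all its members are controls and their covariates have $\Delta<\epsilon$. The blocks are independent, and by Assumption 1 each is good with probability

$$\theta=\mathbb E\Big[\mathbb I_A\prod_{i=1}^m\mathbb P(T_i=0\mid X_i)\Big]>0 .$$

So almost surely some block is good. By (3), the uniform weights on that block are allowed for all large $n$. For such $n$, optimality of $W$ and the triangle inequality give

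$$\mathfrak E(W;\mathcal F)\le\Delta(Z_1,\dots,Z_{n_1})+\epsilon .$$

Applying Theorem 1 and taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $\mathfrak E(W;\mathcal F)\to0$ almost surely.

Finally, the weights in each group are nonnegative and sum to one, so every $g\in\mathcal F$ satisfies

$$|F_W|\le\|g\|\,\mathfrak E(W;\mathcal F)+2\sup_x|f_0(x)-g(x)| .$$

Let $n\to\infty$, and then use (4) to make the last term arbitrarily small. $\square$

*Proof of Corollary 3.* It suffices to recover the conclusion of Theorem 1. Fix $\epsilon>0$. Since $\phi$ is strongly measurable with integrable norm, there is a simple function $\psi$ with $\mathbb E\|\phi(Z_1)-\psi(Z_1)\|_*\le\epsilon$. As $\mathbb E[\phi(Z_1)(f)]=0$ for every $f$, we also have $\|\mathbb E\,\psi(Z_1)\|_*\le\epsilon$. Now

$$\Delta(Z_1,\dots,Z_k)\le\Big\|\frac1k\sum_{i=1}^k\psi(Z_i)\Big\|_*+\frac1k\sum_{i=1}^k\|\phi(Z_i)-\psi(Z_i)\|_* .$$

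Apply the scalar strong law to the frequencies of the finitely many values of $\psi$ and to the last average. The right side converges almost surely to a limit of at most $2\epsilon$, and $\epsilon$ was arbitrary. $\square$

*Proof of Corollary 4.* In the proof of Theorem 2, take any $m$ with $\mathbb P(A)>0$, and let $S_n$ be the union of the good blocks contained in $\{1,\dots,n\}$. The scalar strong law gives $|S_n|/n\to\theta>0$ almost surely, so the uniform weights on $S_n$ are eventually allowed. By the triangle inequality, the covariates in $S_n$ have $\Delta<\epsilon$. The rest of the proof applies with $S_n$ in place of the single block. $\square$
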